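\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\DeclareMathOperator{\dist}{dist}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Zb}{\mathbb{Z}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\sd}{\succeq_{(r)}}
\newcommand{\tsd}{\succeq_{(3)}}
\newcommand{\eps}{\varepsilon}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Raising the outcome or lowering the benchmark:\\ transportation distances for stochastic dominance of any order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A violated stochastic dominance constraint can be repaired by raising the outcome or by lowering the benchmark. We compare the costs of the two repairs in the transportation distance $W_\ell$, for all real dominance orders $r\ge1$ and all $\ell\in[1,\infty)$. For the first and second order, the costs are known to be equal. We show that they are equal in exactly one further case: third-order dominance with the quadratic distance. For $r>2$, they are comparable if and only if $\ell=r-1$. For $r\ge2$ and $\ell\ge r-1$, the set of dominating distributions is a Lipschitz continuous function of the benchmark, with a constant smaller than $3/2$ and without any constraint qualification. The constant equals one precisely when $r\le3$. Lipschitz continuity fails for $\ell<r-1$ and for all orders strictly between one and two. For third-order dominance on equally likely scenarios, we recover a nearest achievable benchmark, which solves a nonconvex problem, from one convex projection.
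\end{abstract}

\section{Introduction}

Stochastic dominance compares random outcomes through their shortfalls below all targets. The second-order relation expresses risk aversion. The third-order relation of \cite{Whitmore} adds aversion to downside risk, and relations of every real order $r\ge1$ are defined in \cite{Fishburn76,Fishburn80}. Their use as constraints begins with \cite{DR}: the outcome $G(x)$ of a decision $x\in\Xc$ must belong to the set $A_r(Y)$ of random variables dominating a benchmark $Y$.

For benchmarks that are too demanding, Dentcheva and Yi \cite{DY} propose the relaxation
\begin{equation}\label{p:relaxed}
\min_{x\in\Xc}\; f(x)+\alpha\dist_\ell\big(G(x),A_r(Y)\big),
\end{equation}
in which $\alpha>0$ and the distance is induced by the Monge--Kantorovich metric $W_\ell$. They show that the mapping $Y\mapsto A_r(Y)$ has a closed graph, and they calculate the penalty for $r=2$ and $\ell=1$:
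\begin{equation}\label{e:DY}
\dist_1\big(X,A_2(Y)\big)=\sup_{\eta\in\Rb}\big(\Eb(\eta-X)_+-\Eb(\eta-Y)_+\big).
\end{equation}

The penalty in \eqref{p:relaxed} measures how far the \emph{outcome} would have to move. A decision maker who faces infeasibility cannot move it, and gives up part of the \emph{benchmark} instead. Does the penalty measure how much is given up? Formula \eqref{e:DY} suggests that it does, because it is nonexpansive in $X$ and in $Y$ alike. In this paper, we answer the question for all $r$ and $\ell$.

The closest results concern the convex order. For that order, the equality of the two projection distances is proved in \cite[Corollary 4.4]{ACJ}; see also \cite{GJ} and, for more general costs, \cite{Ruan}. Kim and Ruan \cite{KR} develop duality for both projections in general stochastic orders. They show that for the convex order the two optimal maps are inverse to each other, and they remark that this seems to be special to that order. The equality of the distances can be derived from Strassen's coupling \cite{Strassen}, and so it carries over to dominance of the first and second order. No such coupling exists for $r>2$; the orders that admit one are characterized in \cite{YY}.

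Our question is also a question of stability, because a bound on the first distance by the second is the same as a Lipschitz estimate for $A_r(\cdot)$. Stability of dominance-constrained problems is studied in \cite{DHR,LX} and, for higher integer orders, in \cite{DRom}. Those estimates concern the constrained problem and rest on constraint qualifications, on which their constants depend. Ours concern the set $A_r(Y)$ and problem \eqref{p:relaxed}. They are global, and their constants are universal.

In section \ref{s:sd}, we introduce the two distances and state the main theorem. Section \ref{s:contact} contains the inequality that replaces the missing coupling: a Lagrange multiplier of the constraint has a controlled norm at the benchmark in terms of its norm at the outcome. In section \ref{s:upper}, we turn it into global bounds, and in section \ref{s:lower}, we construct the examples that limit them. Section \ref{s:fractional} treats the orders up to two. Finally, section \ref{s:projection} returns to problem \eqref{p:relaxed} and links the two projections for the third order.

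\section{Stochastic Dominance and the Two Distances}\label{s:sd}

We fix real numbers $r\ge1$ and $\ell\ge1$ and set $p=r-1$. All random variables belong to $\Zc=\Lc_{\max(\ell,p)}(\Omega,\mathcal F,P)$, where the probability space is atomless. Only their distributions matter, so we may couple them as convenient. The distance $W_\ell(X,Y)$ is the smallest value of $\|X-Y\|_\ell$ over all couplings. It equals the $\Lc_\ell$-distance of the quantile functions.

\begin{definition}
We write $Z\sd V$ if $\Eb(\eta-Z)_+^{p}\le\Eb(\eta-V)_+^{p}$ for all $\eta\in\Rb$. For $r=1$, this is read as $P(Z\le\eta)\le P(V\le\eta)$. A number $\eta$ at which equality holds is a \emph{contact point} of the pair.
\end{definition}

The relation becomes weaker as $r$ grows \cite{Fishburn80}. For $r\ge2$, we shall also use it in the form $\Lambda_Z\le\Lambda_V$, where $\Lambda_Z(\eta)=\|(\eta-Z)_+\|_p$ (cf.\ \cite{Pichler}). The function $\Lambda_Z$ is convex and nondecreasing, and
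\begin{equation}\label{e:Lambda}
|\Lambda_Z(\eta)-\Lambda_V(\eta)|\le W_p(Z,V),\qquad \lim_{\eta\to\infty}\big(\Lambda_Z(\eta)-\eta\big)=-\Eb Z .
\end{equation}
The limit is the derivative of $t\mapsto\|(1-tZ)_+\|_p$ at zero. Thus the relation is closed under $W_\ell$-convergence when $\ell\ge p\ge1$, and $Z\sd V$ implies $\Eb Z\ge\Eb V$ for every $r$. For $r\ge2$, every conditional expectation of $Z$ dominates $Z$ by Jensen's inequality.

We set $A_r(Y)=\{Z\in\Zc: Z\sd Y\}$ and $B_r(X)=\{V\in\Zc: X\sd V\}$. The costs of raising the outcome and of lowering the benchmark are
\[
D^+(X,Y)=\inf_{Z\in A_r(Y)}W_\ell(X,Z),\qquad D^-(X,Y)=\inf_{V\in B_r(X)}W_\ell(Y,V).
\]
The first one is the penalty in \eqref{p:relaxed}. Both are at least $(\Eb Y-\Eb X)_+$.

\begin{definition}
The numbers $K^+$ and $K^-$ are the smallest constants such that
\[
D^+(X,Y)\le K^+D^-(X,Y),\qquad D^-(X,Y)\le K^-D^+(X,Y)\qquad\text{for all }X,Y\in\Zc.
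\]
The value is $\infty$ if no finite constant exists.
\end{definition}

The first inequality says that $D^+(X,Y)\le K^+W_\ell(V,Y)$ whenever $X\in A_r(V)$. Hence $K^+$ is the Lipschitz constant of $A_r(\cdot)$ with respect to the Hausdorff distance induced by $W_\ell$. Likewise, $K^-$ is the Lipschitz constant of $B_r(\cdot)$. The pair $X=0$, $Y=1$ shows that $K^\pm\ge1$. We define
\[
\kappa_\ell=\min\big\{2^{|1-2/\ell|},\,(2e)^{1/\ell}\big\}.
\]
We have $\kappa_2=1$ and $\kappa_\ell<2$ for $\ell>1$. Using the first term for $\ell\le9/2$ and the second one otherwise, we see that $\kappa_\ell<3/2$ for all $\ell\ge2$.

\begin{theorem}\label{t:main}
The constants have the following values, or lie in the following intervals.
\begin{center}
\begin{tabular}{llcc}
\hline
Order & Exponent & $K^+$ & $K^-$\\
\hline
$r\in\{1,2\}$ & $\ell\ge1$ & $1$ & $1$\\
$1<r<2$ & $\ell\ge1$ & $\infty$ & $1$\\
$r>2$ & $\ell<r-1$ & $\infty$ & $1$\\
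\hline
$2<r<3$ & $\ell=r-1$ & $1$ & $(1,\kappa_\ell]$\\
$r=3$ & $\ell=2$ & $1$ & $1$\\
$r>3$ & $\ell=r-1$ & $(1,\kappa_\ell]$ & $[1,\kappa_\ell]$\\
\hline
$2<r\le3$ & $\ell>r-1$ & $1$ & $\infty$\\
$r>3$ & $\ell>r-1$ & $(1,\kappa_\ell]$ & $\infty$\\
\hline
\end{tabular}
\end{center}
In particular, $D^+=D^-$ holds identically if and only if $r\in\{1,2\}$ or $(r,\ell)=(3,2)$. For fixed $r>3$, the difference $K^+-1$ is of exact order $1/\ell$ as $\ell\to\infty$.
\end{theorem}

The first row is the known case. The theorem is the union of Theorems \ref{t:upper}, \ref{t:lower}, \ref{t:small}, and \ref{t:fractional} below.

\section{Inequalities at the contact points}\label{s:contact}

In this section and the next one, $r>2$ and $\ell\ge p$. We use the notation
\[
m=p-1>0,\qquad q=\frac{\ell}{\ell-1},\qquad\gamma=q-1,\qquad\theta=m\gamma .
\]
Then $0<\theta\le1$, and $\theta=1$ exactly when $\ell=p$. A random variable is \emph{simple} if it has finitely many values.

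A \emph{complete Bernstein function} is a finite function of the form
\begin{equation}\label{e:cbf}
\phi(s)=c_0+c_1s+\int_{(0,\infty)}\frac{s}{s+b}\,\rho(db),\qquad s\ge0,
\end{equation}
with $c_0,c_1\ge0$ and a nonnegative measure $\rho$. A continuous function $\phi:[0,\infty)\to[0,\infty)$ has this form if it extends analytically to $\mathbb C\setminus(-\infty,0]$ and the extension has nonnegative imaginary part in the upper half-plane \cite[Theorem 6.2]{SSV}. An example is $s^\theta$.

\begin{lemma}\label{l:contact}
Let $\eta$ be a contact point of simple variables $Z\sd V$, and let $S=(\eta-Z)_+$, $T=(\eta-V)_+$. Then
\[
\Eb[T^m\phi(T)]\le\Eb[S^m\phi(S)]
\]
for every complete Bernstein function $\phi$. Equality holds if $\phi$ is affine.
\end{lemma}
\begin{proof}
We have $\Eb T^p=\Eb S^p$. The differentiable function $t\mapsto\Eb(t-V)_+^p-\Eb(t-Z)_+^p$ attains its minimum at $\eta$, so that $\Eb T^m=\Eb S^m$. This settles the affine case. For $b>0$ and $s\ge0$, the substitution $w=(s-a)/(a+b)$ gives
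\[
\int_0^s\frac{(s-a)^p}{(a+b)^{p+2}}\,da=\frac1{s+b}\int_0^{s/b}w^p\,dw=\frac{s^{p+1}}{(p+1)b^{p+1}(s+b)} .
\]
Consequently,
\[
s^m\frac{s}{s+b}=\frac{s^p}{b}-(p+1)b^p\int_0^\infty\frac{(s-a)_+^p}{(a+b)^{p+2}}\,da .
\]
Dominance at the target $\eta-a$ means that $\Eb(S-a)_+^p\le\Eb(T-a)_+^p$. The claim follows for $\phi(s)=s/(s+b)$, and then for all functions \eqref{e:cbf} by integration.
\end{proof}

The Lagrange multipliers of a dominance constraint are utility functions \cite{DR}. For simple variables, we need only those whose derivatives have the form
\begin{equation}\label{e:u}
u(x)=\lambda_0+\sum_{j=1}^J\lambda_j(\eta_j-x)_+^m,\qquad \lambda_0\ge0,\quad\lambda_1,\dots,\lambda_J>0,
\end{equation}
where $J\ge0$ and $\eta_1>\dots>\eta_J$ are contact points.

\begin{theorem}\label{t:key}
Let $Z\sd V$ be simple and let $u$ be given by \eqref{e:u}. Set $C=1$ if $r\le3$, and $C=\kappa_\ell$ if $r>3$. Then
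\[
\|u(V)\|_q\le C\,\|u(Z)\|_q .
\]
If $\ell=p$, then also $\|u(Z)\|_q\le\kappa_\ell\|u(V)\|_q$.
\end{theorem}
\begin{proof}
We write $g_0=1$ and $g_j(x)=(\eta_j-x)_+^m$ for $j\ge1$. Let $u_j=\sum_{i\le j}\lambda_ig_i$ and $u_{-1}=0$. For $j\ge1$ and $s=(\eta_j-x)_+$, we have
\begin{equation}\label{e:telescope}
u_j(x)^q-u_{j-1}(x)^q=q\lambda_j\int_0^1s^m\,\Psi_{j\tau}(s)^\gamma\,d\tau,
\end{equation}
where
\[
\Psi_{j\tau}(s)=\lambda_0+\sum_{1\le i<j}\lambda_i(\eta_i-\eta_j+s)^m+\tau\lambda_js^m .
\]
The function $u^q$ is the sum of the constant $\lambda_0^q$ and the terms \eqref{e:telescope}. In the first two steps, we fix $j$ and $\tau>0$, write $\Psi=\Psi_{j\tau}$ and $\phi=\Psi^\gamma$, and let $S,T$ be the shortfalls at $\eta_j$.

\emph{Step 1: the constant one.} Let $m\le1$. The analytic extension of $\Psi$ maps the upper half-plane into the convex sector $0<\arg w<m\pi$. Hence $\phi$ extends to the cut plane and maps the upper half-plane into the sector $0<\arg w<\theta\pi$. It is therefore a complete Bernstein function. Applying Lemma \ref{l:contact} to each term \eqref{e:telescope}, we obtain $\Eb u(V)^q\le\Eb u(Z)^q$.

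\emph{Step 2: the constant $2^{|1-2/\ell|}$.} We split $\Psi$ as is customary for Hardy inequalities with kernels \cite{Oinarov}. Let $a=\Psi(0)$, $b=\sum_{1\le i<j}\lambda_i+\tau\lambda_j$, and $\psi(s)=a^\gamma+b^\gamma s^\theta$. If $m\ge1$, the superadditivity of $s^m$ and Minkowski's inequality yield
\begin{equation}\label{e:split}
a+bs^m\le\Psi(s)\le\big(a^{1/m}+b^{1/m}s\big)^m .
\end{equation}
Since $\gamma\le\theta\le1$ in this case, we get $2^{\gamma-1}\psi\le\phi\le\psi$. By Lemma \ref{l:contact},
\[
\Eb[T^m\phi(T)]\le\Eb[T^m\psi(T)]\le\Eb[S^m\psi(S)]\le2^{1-\gamma}\,\Eb[S^m\phi(S)].
\]
If $\ell=p$, then $\psi$ is affine and the roles of $S$ and $T$ may be exchanged. If $m<1$ and $\ell=p$, both inequalities in \eqref{e:split} are reversed and $\gamma=1/m>1$. Then $\psi\le\phi\le2^{\gamma-1}\psi$ with an affine $\psi$, and the same argument gives the factor $2^{\gamma-1}$. We sum the terms \eqref{e:telescope} and observe that $|1-\gamma|/q=|1-2/\ell|$.

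\emph{Step 3: the constant $(2e)^{1/\ell}$.} This step adapts the usual tail bound for monotone likelihood ratios. We define
\[
\beta_j=\inf\Big\{\frac{u(y)}{g_j(y)}:\ g_j(y)>0\Big\},\qquad w=\sum_{j=0}^J\lambda_jg_j\,(\beta_jg_j)^\gamma .
\]
As $\beta_jg_j\le u$, we have $w\le u^q$. On the set $\{g_j>0\}$, the ratio $g_i/g_j$ is nondecreasing for $i\le j$ and nonincreasing for $i\ge j$. For points $x,y$ of this set, the ratio $u(y)/g_j(y)$ is therefore at least $u_j(x)/g_j(x)$ if $y\ge x$, and at least $(u(x)-u_{j-1}(x))/g_j(x)$ if $y\le x$. Thus $\beta_jg_j\ge\min(u_j,u-u_{j-1})$ wherever $g_j>0$. It follows that
\[
w\ge\sum_{j=0}^J(u_j-u_{j-1})\min(u_j,u-u_{j-1})^\gamma\ge\int_0^u\min(t,u-t)^\gamma\,dt=\frac{u^q}{q2^\gamma}.
\]
Since $mq=m+\theta$, Lemma \ref{l:contact} with $\phi(s)=s^\theta$ gives $\Eb w(V)\le\Eb w(Z)$, with equality if $\ell=p$. Hence $\Eb u(V)^q\le q2^\gamma\,\Eb u(Z)^q$, and for $\ell=p$ the same holds with $Z$ and $V$ exchanged. Finally, $q\le e^\gamma$ and $\gamma/q=1/\ell$ imply $(q2^\gamma)^{1/q}\le(2e)^{1/\ell}$.
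\end{proof}

\section{Upper bounds of the constants}\label{s:upper}

We pass from multipliers to global estimates by the scheme of the Lyusternik--Graves theorem (see \cite{DoRo}). Some care is needed because the constraints degenerate at the lower end of the support and at infinity.

A vector in $\Rb^N$ is regarded as a random variable on $N$ equally likely scenarios. Norms and the product $\langle a,b\rangle=\Eb[ab]$ are understood accordingly, and $e_i$ is the indicator of scenario $i$. The relation $z\sd v$ implies $\min z\ge\min v$. We call such a pair \emph{regular} if $\min z>\min v$ or if the smallest coordinate of $z$ occurs only once. The constant $C$ is that of Theorem \ref{t:key}.

\begin{lemma}\label{l:local}
Let $z\sd v$ be a regular pair in $\Rb^N$ and let $h\in\Rb^N$.
\begin{itemize}
\item[\rm(a)] For every $C'>C$, a vector $k$ exists such that $\|k\|_\ell\le C'\|h\|_\ell$ and $z+sk\sd v+sh$ for all small $s>0$.
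\item[\rm(b)] If $\ell=p$, then for every $C'>\kappa_\ell$, a vector $k$ exists such that $\|k\|_\ell\le C'\|h\|_\ell$ and $z+sh\sd v+sk$ for all small $s>0$.
\end{itemize}
\end{lemma}
\begin{proof}
We may assume that $h\ne0$. If $\min z>\min v$, we choose $b$ strictly between these numbers. Otherwise, let $z_i=v_j$ be the common minimum, and choose $b>z_i$ below all other coordinates of $z$. For $z',v'\in\Rb^N$, we define
\begin{equation}\label{e:H}
H_\eta(z',v')=\frac{\Eb(\eta-z')_+^p-\Eb(\eta-v')_+^p}{p(1+\eta-b)^m}\quad(\eta\ge b),\qquad H_\infty(z',v')=\Eb v'-\Eb z' .
\end{equation}
In the case of a common minimum, we add an isolated index $*$ with $H_*(z',v')=(v'_j-z'_i)/N$. Let $I$ be the resulting compact index set.

All these functions are nonpositive at $(z,v)$. Conversely, if they are nonpositive at a point $(z',v')$ close to $(z,v)$, then $z'\sd v'$. Indeed, for $\eta\le b$ either $z'$ has no shortfall, or only $z'_i$ contributes to it and $v'_j\le z'_i$.

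The gradient of $H_\eta$ is $(-g_\eta(z'),g_\eta(v'))$, where $g_\eta(x)=(\eta-x)_+^m/(1+\eta-b)^m$ and $g_\infty=1$. It is jointly continuous on $[b,\infty]\times\Rb^{2N}$. So is $H_\eta$ itself, because $H_\eta(0,0)=0$. The gradient of $H_*$ is $(-e_i,e_j)$.

Let $I_0$ be the set of indices that are active at $(z,v)$. If it is empty, we take $k=0$. Otherwise, let $\Gamma$ be the convex hull of the active gradients, which is compact. Each of its elements has the form $(-\xi,\zeta)$ with
\[
\xi=u(z)+\tau e_i,\qquad\zeta=u(v)+\tau e_j,
\]
where $u$ is as in \eqref{e:u} and $\tau\ge0$. The terms with $\tau$ occur only if $z_i=v_j$, and then they add the same nonnegative number to $\|u(z)\|_q^q$ and to $\|u(v)\|_q^q$. Since $C\ge1$, Theorem \ref{t:key} gives $\|\zeta\|_q\le C\|\xi\|_q$. Moreover, $\Eb\xi=\Eb\zeta>0$ by Lemma \ref{l:contact} and the inequality $b>\min v$. The minimax theorem yields
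\[
\min_{\|k\|_\ell\le C'\|h\|_\ell}\ \max_{\Gamma}\big(\langle\zeta,h\rangle-\langle\xi,k\rangle\big)
=\max_\Gamma\big(\langle\zeta,h\rangle-C'\|h\|_\ell\|\xi\|_q\big)<0 .
\]
Let $k$ be a minimizer. For indices in an open neighborhood of $I_0$, the function $s\mapsto H_\eta(z+sk,v+sh)$ has a negative derivative on a common interval $[0,s_0]$. For the remaining indices, which form a compact set, it is uniformly negative for small $s$. This proves (a).

For (b), we apply the same argument to $\langle\zeta,k\rangle-\langle\xi,h\rangle$ and use $\|\xi\|_q\le\kappa_\ell\|\zeta\|_q$.
\end{proof}

\begin{theorem}\label{t:upper}
Let $r>2$ and $\ell\ge r-1$. Then $K^+\le\kappa_\ell$, and $K^+=1$ if $r\le3$. If $\ell=r-1$, then also $K^-\le\kappa_\ell$.
\end{theorem}
\begin{proof}
\emph{Step 1: vectors.} Let $z,v,y\in\Rb^N$ have strictly increasing coordinates, let $z\sd v$, and let $C'>C$. We set $h=y-v$ and consider the numbers $t\in[0,1]$ for which a vector $z'$ exists with
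\[
z'\sd v+th,\qquad\|z'-z\|_\ell\le C't\|h\|_\ell .
\]
They form a closed set containing zero; let $t$ be its maximum. The coordinates of $v+th$ are distinct. If $z'$ and $v+th$ have the same minimum, then dominance at a target slightly above it shows that $z'$ attains it only once. The pair is thus regular, and Lemma \ref{l:local}(a) excludes $t<1$. We obtain $z'\sd y$ with $\|z'-z\|_\ell\le C'\|y-v\|_\ell$.

\emph{Step 2: approximation.} Let $Z\sd V$ and $Y$ be arbitrary, and let $\eps>0$. We represent the three variables by their quantile functions on $(0,1)$. Let $\bar Z$ be the conditional expectation of $Z$ on a dyadic partition so fine that $\|\bar Z-Z\|_\ell<\eps$. We set $a=\min\bar Z$ and $c=\Lambda_{\bar Z}(a+\eps)>0$. By convexity, $\Lambda_{\bar Z}(\eta)-\Lambda_{\bar Z}(\eta-\eps)\ge c$ for $\eta\ge a+\eps$, while $\Lambda_{\bar Z}(\eta-\eps)=0$ for smaller $\eta$. Since $\Lambda_{\bar Z}\le\Lambda_V$, we infer that
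\[
\Lambda_{\bar Z+\eps}\le(\Lambda_V-c)_+ .
\]
On a finer dyadic partition, we choose strictly increasing vectors $z,v,y$ with
\[
\bar Z+\eps\le z\le\bar Z+2\eps,\qquad\|v-V\|_\ell<\min(c,\eps),\qquad\|y-Y\|_\ell<\eps .
\]
Then $z\sd v$ by \eqref{e:Lambda}, and Step 1 applies. As $\eps$ and $C'-C$ are arbitrarily small, we conclude that for every $\delta>0$ a pair $Z'\sd V'$ exists such that
\begin{equation}\label{e:approx}
W_\ell(V',Y)\le\delta,\qquad W_\ell(Z',Z)\le C\,W_\ell(V,Y)+\delta .
\end{equation}

\emph{Step 3: iteration.} Starting from $(Z_0,V_0)=(Z,V)$, we obtain $(Z_n,V_n)$ from $(Z_{n-1},V_{n-1})$ by \eqref{e:approx} with the tolerance $2^{-n}\delta$. Then $V_n\to Y$, and $W_\ell(Z_{n+1},Z_n)\le(C+1)2^{-n}\delta$ for $n\ge1$. By completeness, $Z_n$ has a limit $Z^*$. The relation is closed, so that $Z^*\sd Y$, and
\[
W_\ell(Z^*,Z)\le C\,W_\ell(V,Y)+(C+2)\delta .
\]
This proves that $K^+\le C$.

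For $K^-$, we exchange the roles of the two components. In Step 1, the dominating vector moves along the segment from $z$ to $y$. Its coordinates stay distinct, so every pair that arises is regular, and Lemma \ref{l:local}(b) provides $v'$ with $y\sd v'$ and $\|v'-v\|_\ell\le C'\|y-z\|_\ell$. The approximation in Step 2 and the iteration in Step 3 need no other change.
\end{proof}

\section{Lower bounds of the constants}\label{s:lower}

We keep $r>2$ and the notation $m,q,\gamma,\theta$. First, we show that inequalities of the kind in Theorem \ref{t:key} are necessary.

\begin{lemma}\label{l:necessary}
Let $\ell\ge p$. Let $Z\sd V$ be simple, with $\Eb Z=\Eb V$ and with a contact point at zero. Let $u(x)=c+(-x)_+^m$ with $c\ge0$, and assume that $u(Z)$ and $u(V)$ are nonzero. Then
\[
K^+\ge\frac{\|u(V)\|_q}{\|u(Z)\|_q},\qquad K^-\ge\frac{\|u(Z)\|_q}{\|u(V)\|_q}.
\]
\end{lemma}
\begin{proof}
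The functional $\mathcal J(X)=\Eb[(-X)_+^p/p-cX]$ is Fr\'echet differentiable on $\Lc_\ell$ with gradient $-u(X)$. We have $\mathcal J(Z)=\mathcal J(V)$, and $X\sd Y$ implies $\mathcal J(X)\le\mathcal J(Y)$. We choose $H$ with $\|H\|_\ell=1$ and $\Eb[u(V)H]=\|u(V)\|_q$. If $K^+$ is finite, then for $t>0$ a variable $Z_t\sd V+tH$ exists with $W_\ell(Z_t,Z)\le K^+t+t^2$. Expanding $\mathcal J$ at the quantile function of $Z$ and at $V$, we obtain
\[
\mathcal J(Z)-K^+t\|u(Z)\|_q-o(t)\le\mathcal J(Z_t)\le\mathcal J(V+tH)=\mathcal J(V)-t\|u(V)\|_q+o(t).
\]
This gives the first bound. For the second one, we choose $H$ with $\Eb[u(Z)H]=\|u(Z)\|_q$ and a variable $V_t\in B_r(Z-tH)$ with $W_\ell(V_t,V)\le K^-t+t^2$. We then expand the inequality $\mathcal J(Z-tH)\le\mathcal J(V_t)$.
\end{proof}

\begin{lemma}\label{l:pairs}
Let $R$ be simple, positive, and nonconstant, with $\Eb R=1$. Set $\pi=1/\Eb R^{-m}$. A pair $Z\sd V$ as in Lemma \ref{l:necessary} exists, depending only on $R$ and $r$, such that
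\[
\Eb u(V)^q=c^q+\frac\pi2\,\Eb\chi(R),\qquad\Eb u(Z)^q=c^q+\frac\pi2\,\chi(1),\qquad
\chi(t)=q\int_0^1(c+\tau t^m)^\gamma\,d\tau .
\]
\end{lemma}
\begin{proof}
Jensen's inequality gives $\pi<1$. Let $P(V_0=-t)=\pi t^{-m}P(R=t)$ for $t>0$. Let $Z_0$ equal $-1$ with probability $\pi$ and $M$ otherwise, where $M\ge1$ and $(1-\pi)M\ge2^p\pi$. By Jensen's inequality for the probability measure $R\,dP$,
\[
\Eb(\eta-V_0)_+^p=\pi\,\Eb\big[R\,(1+\eta/R)_+^p\big]\ge\pi(1+\eta)_+^p,
\]
with equality at $\eta=0$. The right-hand side equals $\Eb(\eta-Z_0)_+^p$ for $\eta\le M$. For $\eta>M$, we have
\[
\Eb(\eta-Z_0)_+^p\le\eta^p\big[\pi(1+2^p/\eta)+(1-\pi)(1-M/\eta)\big]\le\eta^p\le\Eb(\eta-V_0)_+^p .
\]
Hence $\Phi(\eta)=\Eb(\eta-V_0)_+^p-\Eb(\eta-Z_0)_+^p$ is nonnegative and vanishes at zero.

It remains to equalize the means. We have $d=\Eb Z_0-\Eb V_0>0$ and $\Phi(\eta)=pd\,\eta^m+O(\eta^{m-1})$ as $\eta\to\infty$. For a sufficiently large $L>0$, it follows that
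\[
\Phi(\eta)\ge pd\,(\eta-L)_+^m\ge(\eta-L)_+^p-(\eta-L-d)_+^p\qquad\text{for all }\eta .
\]
We let the law of $Z$ be the equal mixture of the law of $Z_0$ and the point mass at $L$. The law of $V$ is the equal mixture of the law of $V_0$ and the point mass at $L+d$. This pair has the required properties, and the formulae follow from $(c+t^m)^q-c^q=t^m\chi(t)$.
\end{proof}

\begin{theorem}\label{t:lower}
Let $r>2$ and $\ell\ge r-1$. If $\ell>r-1$, then $K^-=\infty$. If $r<3$, then $K^->1$. If $r>3$, then $K^+\ge1+c_r/\ell$, where $c_r>0$ depends only on $r$.
\end{theorem}
\begin{proof}
We combine Lemmas \ref{l:necessary} and \ref{l:pairs}. If $\ell>p$, we take $c=0$. Then $\chi(t)=t^\theta$ with $\theta<1$, and $(K^-)^q\ge1/\Eb R^\theta$. For the variable $R$ with mean one and values $\eps$ and $1/\eps$, we have $\Eb R^\theta\to0$ as $\eps\downarrow0$.

For the other claims, let $R$ take the values $1/2$ and $3/2$ with equal probabilities. We calculate
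\[
\chi''(t)=q\theta\,t^{m-2}\int_0^1\tau(c+\tau t^m)^{\gamma-2}\big[(m-1)c-(1-\theta)\tau t^m\big]\,d\tau .
\]
If $m<1$ and $c=1$, then $\chi$ is strictly concave, and $K^->1$ follows. If $m>1$, we take $c=2^m/(m-1)$. Now $1<q<2$ and $\theta\ge1/\ell$. Hence $\ell\chi''$ is bounded from below on $[1/2,3/2]$, and $\Eb u(Z)^q$ from above, by positive constants that depend only on $r$. We obtain $(K^+)^2\ge(K^+)^q\ge1+c'_r/\ell$ with $c'_r>0$, which implies the claim.
\end{proof}

When the exponent is smaller than $r-1$, the cost of lowering the benchmark depends on the means alone.

\begin{theorem}\label{t:small}
If $1\le\ell<r-1$, then $D^-(X,Y)=(\Eb Y-\Eb X)_+$. Consequently, $K^-=1$ and $K^+=\infty$.
\end{theorem}
\begin{proof}
Let $c>(\Eb Y-\Eb X)_+$ and $Y'=Y-c$. It suffices to approximate $Y'$ in $\Lc_\ell$ by elements of $B_r(X)$. By \eqref{e:Lambda}, we have $\Lambda_X\le\Lambda_{Y'}$ on some interval $[\eta_0,\infty)$. Let $V_M=\min(X,Y')$ on the event $\{X<-M\}$, and $V_M=Y'$ elsewhere. Then $V_M\to Y'$ in $\Lc_\ell$ as $M\to\infty$, and $\Lambda_X\le\Lambda_{V_M}$ outside $(-M,\eta_0)$.

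We fix $M$, a number $\beta\in(\ell,p)$, and $y_0$ with $P(Y'\le y_0)>0$. Let $V$ be obtained from $V_M$ by subtracting $\delta^{-1/\beta}$ on a subset of $\{Y'\le y_0\}$ of probability $\delta$. As $\delta\downarrow0$, we have $\|V-V_M\|_\ell\to0$ and $\Lambda_V(-M)\to\infty$. Once $\Lambda_V(-M)\ge\Lambda_X(\eta_0)$, we have $X\sd V$. This proves the formula and the inequality $D^-\le D^+$.

Finally, let $Y=0$ and let $X=\pm1$ with equal probabilities. Then $D^-=0$, while $D^+>0$ because $A_r(0)$ consists of the nonnegative variables.
\end{proof}

\section{Orders between one and two}\label{s:fractional}

For $1<r<2$, the shortfall $(\eta-x)_+^p$ is not convex in $x$. Nevertheless, a coupling of Strassen's type exists. We construct it by stopping a random walk, in the spirit of \cite{Rost}.

\begin{lemma}\label{l:coupling}
Let $1<r<2$. Integrable variables $Z\sd Y$ can be coupled so that, almost surely,
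\begin{equation}\label{e:coupling}
(\eta-Z)_+^p\le\Eb\big[(\eta-Y)_+^p\,\big|\,Z\big]\qquad\text{for all }\eta\in\Rb .
\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1: the random walk.} The numbers
\[
a_n=(n+1)^p-n^p=\frac p{\Gamma(1-p)}\int_0^\infty e^{-ns}(1-e^{-s})s^{-1-p}\,ds,\qquad n\ge0,
\]
are the moments of a probability measure $\rho$ on $[0,1]$. We write $1/\sum_{n\ge0}a_nw^n=1-\sum_{n\ge1}b_nw^n$. Then $b_n\downarrow0$. This goes back to Kaluza \cite{Kaluza}, and we recall a proof. In $\Lc_2(\rho)$, let $\mathsf T$ be the multiplication by the variable and let $\mathsf Q$ be the orthogonal projection onto the functions of mean zero. Repeated use of $g=\mathsf Qg+\langle g,1\rangle1$ gives $a_n=\sum_{j=1}^n\langle(\mathsf{TQ})^{j-1}\mathsf T1,1\rangle a_{n-j}$ for $n\ge1$. Therefore,
\[
b_n=\big\langle(\mathsf T^{1/2}\mathsf Q\mathsf T^{1/2})^{n-1}\mathsf T^{1/2}1,\ \mathsf T^{1/2}1\big\rangle .
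\]
The operator in parentheses is a positive contraction, so $b_n$ is nonnegative and nonincreasing. As $1-\sum b_nw^n>0$ on $[0,1)$, we also have $\sum b_n\le1$.

We set $c=1+b_1$ and define a probability distribution on $\Zb$ by $\varrho(-1)=1/c$ and $\varrho(n)=(b_n-b_{n+1})/c$ for $n\ge1$. The sequence $k(n)=n_+^p$ has the generating function $w(1-w)^{-1}\sum a_nw^n$, whose reciprocal is $w^{-1}-c+\sum_{n\ge1}(b_n-b_{n+1})w^n$. In the convolution algebra of sequences with support bounded from below, this reads
\begin{equation}\label{e:inverse}
c\,k*(\varrho-\delta_0)=\delta_0 .
\end{equation}

\emph{Step 2: integer values.} Let $Z$ and $Y$ be integer-valued and bounded from below, with laws $\mu$ and $\nu$. The sequence $\Phi=c\,k*(\nu-\mu)$ is nonnegative by dominance. By \eqref{e:inverse}, the sequence $M=\nu+\Phi$ satisfies $M=\mu+\Phi*\varrho$. We run the random walk with step distribution $\varrho$ and stop it at each visit to $n$ with probability $\sigma(n)=\nu(n)/M(n)$, where $0/0=1$. Let $M_z(n)$ be the expected number of visits to $n$ when the walk starts at $z$. Iteration of the identity $M=\mu+((1-\sigma)M)*\varrho$ shows that $\sum_z\mu(z)M_z\le M$.

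If $\mu(z)>0$, the sequence $M_z$ is thus finite, with support bounded from below. We set $\nu_z=\sigma M_z$ and $\Phi_z=(1-\sigma)M_z$. The first is the distribution of the stopping position and has mass at most one. We have $\nu_z+\Phi_z=\delta_z+\Phi_z*\varrho$, so that \eqref{e:inverse} gives
\[
c\,k*(\nu_z-\delta_z)=\Phi_z\ge0 .
\]
Dividing the value at $n$ by $n^p$ and letting $n\to\infty$, we see that $\nu_z$ has mass one. The inequality $\sum_z\mu(z)\nu_z\le\sigma M=\nu$ is therefore an equality. The kernel $\nu_z$ defines a coupling that satisfies \eqref{e:coupling} for all integer $\eta$.

\emph{Step 3: approximation.} Let $Y$, and hence $Z$, be bounded from below. We round $Z$ up and $Y$ down to $2^{-n}\Zb$, apply Step 2 after scaling, and take a weak limit point of the couplings. For dyadic $\eta$ and bounded continuous $g\ge0$, the inequality
\[
\Eb\big[g(Z)\big((\eta-Y)_+^p-(\eta-Z)_+^p\big)\big]\ge0
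\]
passes to the limit by uniform integrability. Continuity in $\eta$ gives \eqref{e:coupling}.

Now let $Y$ be unbounded from below. For $\eps>0$ and $L>a>0$, we set $Z'=\max(Z,-a)+\eps$ and $Y'=\max(Y,-L)$. For $\eta>\eps-a$, the concavity of $s^p$ yields
\begin{align*}
\Eb(\eta-Z')_+^p&\le\Eb(\eta-\eps-Y)_+^p\le\Eb(\eta-Y)_+^p-p(\eta+L)^{p-1}\eps\,P(-L\le Y\le-a),\\
\Eb(\eta-Y)_+^p&\le\Eb(\eta-Y')_+^p+p(\eta+L)^{p-1}\,\Eb(-L-Y)_+ .
\end{align*}
For the other $\eta$, the shortfall of $Z'$ vanishes. Hence $Z'\sd Y'$ for all large $L$. We couple these variables and pass to the limit as before, with $\eps\downarrow0$ and $a,L\to\infty$.
\end{proof}

\begin{theorem}\label{t:fractional}
If $1\le r\le2$, then $K^-=1$. Moreover, $K^+=1$ for $r\in\{1,2\}$, and $K^+=\infty$ for $1<r<2$.
\end{theorem}
\begin{proof}
Let $Z\sd Y$. A coupling with property \eqref{e:coupling} exists by Lemma \ref{l:coupling} or, for $r\in\{1,2\}$, by \cite{Strassen}. In the last two cases it satisfies $Y\le Z$ and $\Eb[Y|Z]\le Z$, respectively. We couple $X$ optimally with $Z$, conditionally independently of $Y$, and set $V=Y+X-Z$. Using \eqref{e:coupling} at the target $\eta-X+Z$, we obtain $X\sd V$. Since $W_\ell(V,Y)\le W_\ell(X,Z)$, we have $K^-=1$.

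Let $r\in\{1,2\}$, let $X\sd V$ be coupled in the same way, and let $Y$ be coupled optimally with $V$. For $r=1$, we take $Z=X+Y-V\ge Y$. For $r=2$, we take $Z=X+\Eb[Y-V|X]\ge\Eb[Y|X]$. In both cases $Z\sd Y$ and $W_\ell(X,Z)\le W_\ell(V,Y)$, so that $K^+=1$.

Now let $0<p<1$, $\pi=2^{-p}$, $b=2/(1-p)$, and $0<\eps<1/b$. We take $X=0$, and we let $Y$ equal $-1$ with probability $\pi$ and $1+\eps$ otherwise. For $\eta\le1$, we have $\eta_+^p\le\pi(1+\eta)_+^p$. For $\eta=1+s$ with $s>0$, the difference $\eta^p-\pi(1+\eta)^p$ equals
\[
g(s)=ps\int_{1/2}^1(1+\tau s)^{p-1}\,d\tau\le(1-\pi)\,s\,(1+s)^{p-1},
\]
where we used $1+\tau s\ge\tau(1+s)$.

For $\eta\ge1$, the inequality $(\eta-z)_+^p\ge\eta^p-|z|$ holds for all $z$. At $\eta=1+\eps$, it shows that every $Z\sd Y$ satisfies $\Eb|Z|\ge g(\eps)$. Thus $D^+(X,Y)\ge g(\eps)=p\eps/2+o(\eps)$.

Let $V$ be obtained from $Y$ by moving the fraction $\sigma=(b\eps)^{1-p}$ of the upper atom to the point $1$. The relation $X\sd V$ holds if
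\[
s(1+s)^{p-1}\le\sigma s^p+(1-\sigma)(s-\eps)_+^p\qquad\text{for all }s>0 .
\]
For $s\le b\eps$, this follows from $s\le\sigma s^p$. For $s>b\eps$, we have $\eps\le s(1-p-p\eps)$, which is equivalent to
\[
\frac p{s-\eps}+\frac{1-p}{1+s}\le\frac1s .
\]
The inequality between the harmonic and geometric means gives $s\le(s-\eps)^p(1+s)^{1-p}$, and the requirement is met again. Hence $D^-(X,Y)\le\eps\sigma^{1/\ell}=o(\eps)$, and $K^+=\infty$.
\end{proof}

\section{Projection and the Relaxed Problem}\label{s:projection}

Theorem \ref{t:main} applies to problem \eqref{p:relaxed} with no assumption on $f$, $G:\Xc\to\Zc$, or $\Xc$.

\begin{corollary}\label{c:value}
Let $r\ge2$ and $\ell\ge r-1$. If the optimal value $\vartheta(Y)$ of problem \eqref{p:relaxed} is finite, then
\[
|\vartheta(Y)-\vartheta(Y')|\le\tfrac32\,\alpha\,W_\ell(Y,Y')\qquad\text{for all }Y'\in\Zc .
\]
The factor $3/2$ may be omitted if $r\le3$. For $r=3$ and $\ell=2$, the objective function of \eqref{p:relaxed} coincides with
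\[
f(x)+\alpha\inf\big\{W_2(V,Y):\ G(x)\tsd V\big\}.
\]
\end{corollary}
\begin{proof}
For every $Z\in A_r(Y)$, we have $D^+(X,Y')\le W_\ell(X,Z)+K^+W_\ell(Y,Y')$. We take the infimum over $Z$ and then over the decisions, and we exchange $Y$ and $Y'$. The last claim is the identity $D^+=D^-$.
\end{proof}

The set $A_3(Y)$ is convex, but $B_3(X)$ need not be, even as a set of quantile functions. For instance, $(1,1,4)$ dominates itself and $(0,3,3)$. It does not dominate their midpoint, which has the same mean and a smaller variance. Still, the convex projection determines a solution of the nonconvex one.

\begin{theorem}\label{t:projection}
Let $r=3$ and $\ell=2$, and let $x,y\in\Rb^N$ have nondecreasing coordinates. Let $\hat z$ be the Euclidean projection of $x$ onto $\{z\in\Rb^N:z\tsd y\}$. Then
\begin{equation}\label{e:kkt}
x=\hat z-u(\hat z)-\xi,
\end{equation}
where $u$ has the form \eqref{e:u} with contact points of $(\hat z,y)$, and $\xi\ge0$ vanishes outside $I=\{i:\hat z_i=y_1\}$. The vector
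\[
\hat v=y-u(y)-\xi
\]
satisfies $x\tsd\hat v$ and $W_2(y,\hat v)=D^-(x,y)=D^+(x,y)=W_2(x,\hat z)$.
\end{theorem}
\begin{proof}
Sorting preserves feasibility and does not increase the distance to $x$. The projection is unique, so $\hat z$ is nondecreasing. Dominance at targets slightly above $y_1$ then shows that $y_i=y_1$ for $i\in I$. If an arbitrary $Z\tsd y$ is coupled optimally with $x$, its conditional expectation given the scenario is a feasible vector that is no farther from $x$. Hence $D^+(x,y)=\|\hat z-x\|_2=W_2(x,\hat z)$.

We choose $b>y_1$ such that $y$ has no coordinate in $(y_1,b]$. On $[y_1,b]$, the function $\Lambda_y$ is affine and $\Lambda_z$ is convex. The feasible set is therefore described by the convex constraints $z_i\ge y_1$ and $H_\eta(z,y)\le0$, $\eta\in[b,\infty]$, with $H_\eta$ given by \eqref{e:H}. The index set is compact, and a large constant vector satisfies all constraints strictly. Thus the Karush--Kuhn--Tucker conditions hold with finitely many active constraints \cite[Section 5.4]{BS}. They are \eqref{e:kkt}.

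The mapping $\varphi(t)=t-u(t)$ is an increasing piecewise linear bijection of $\Rb$ with break points $\eta_j$. Let $\eta=\varphi(\tau)$ be any target. The function $(\eta-\varphi(t))_+^2$ is continuous and piecewise quadratic, so that real numbers $c_j,d_j$ exist with
\[
(\eta-\varphi(t))_+^2=\varphi'(\tau-)^2(\tau-t)_+^2+\sum_{\eta_j<\tau}\big[c_j(\eta_j-t)_++d_j(\eta_j-t)_+^2\big].
\]
By Lemma \ref{l:contact}, the sum has the same expectation at $\hat z$ and at $y$. The expectation of the first term at $\hat z$ does not exceed that at $y$. Hence $\varphi(\hat z)\tsd\varphi(y)$. These two vectors agree on $I$, so subtracting $\xi$ changes their expected squared shortfalls by the same amount. This gives $x\tsd\hat v$.

Theorem \ref{t:key} with $\kappa_2=1$ shows that $\|u(y)\|_2=\|u(\hat z)\|_2$. Since $u(y)=u(\hat z)$ on $I$, we obtain $\|y-\hat v\|_2=\|\hat z-x\|_2$. Using Theorem \ref{t:main}, we conclude that
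\[
D^-(x,y)\le W_2(y,\hat v)\le\|\hat z-x\|_2=D^+(x,y)=D^-(x,y).\qedhere
\]
\end{proof}

When $\xi=0$, the benchmark is lowered by $\varphi$ and the outcome is raised by $\varphi^{-1}$. This is the third-order counterpart of the inverse relation in \cite{KR}.

As an illustration, let $x=(-2,-2,5)$ and $y=(0,3,3)$. The vector $\hat z=(1,1,5)$ dominates $y$ with a contact point at $4$, and it satisfies the optimality conditions \eqref{e:kkt} with $u(t)=(4-t)_+$ and $\xi=0$. We get $\hat v=(-4,2,2)$. The outcome is raised by $(3,3,0)$ and the benchmark is lowered by $(4,1,1)$. These displacements have different distributions, yet both have the $\Lc_2$-norm $\sqrt6$.

Theorem \ref{t:main} decides in all cases whether the constants are finite and whether $K^+=1$. We have not determined their exact values in the entries given by intervals, nor whether $K^-=1$ when $r>3$ and $\ell=r-1$.

\end{document}
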